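# The Cost of Overlapping Evidence in ROBDD Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the deterministic part of a Bayesian network is stored as an ROBDD, uncertain observations enter the propagation as likelihood functions. They are cheap as long as their variables do not interleave in the ordering of the diagram. We determine the worst-case cost of interleaving for all methods that compute by adding and multiplying non-negative numbers. For $k$ observations with $r$ parents each, and a diagram of width $w$ with $8\le w\le 2^{k^{1/10}}$, the optimal number of operations is
$$2^{\mu_r k-\Theta(k/\log w)},$$
where $\mu_r$ is the expected size of the minority among $r$ fair coin tosses. A two-parent observation therefore costs a factor of about $\sqrt2$. The lower bound is unconditional, and it also holds for max-product and approximate propagation. The upper bound extends to arbitrary sum-product circuits. We also find the exact exponent for a conjunction of ROBDDs with different orderings.

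## 1 INTRODUCTION

A model of a technical device often consists of a logical core together with noisy tests, each of which depends on a few variables of the core. [Nielsen et al., 2000] represent the core, or *kernel*, by a reduced ordered binary decision diagram (ROBDD) [Bryant, 1986], and they update beliefs by a weighted count in the diagram. The outcome of a test is a likelihood function of its parents, which we call a *finding*.

Their algorithm absorbs any number of findings in one pass, provided that the findings occupy separate stretches of the variable ordering. Findings that *overlap* are first multiplied into a single function. For $k$ findings with two parents each, this function may have $4^k$ entries. How much of this cost is necessary?

We pose the question as follows. Let $B$ be a Boolean function of $X_1,\dots,X_n$. Let $p_i$ hold the prior and any direct evidence on $X_i$, and let $f_1,\dots,f_k$ be findings with parent sets $W_1,\dots,W_k$ of size at most $r$. The task is to compute

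$$Z=\sum_{x\in\{0,1\}^n}B(x)\prod_{i=1}^n p_i(x_i)\prod_{e=1}^k f_e(x_{W_e}).\tag{1}$$

All posterior marginals then follow by differentiation, at a constant factor in cost [Darwiche, 2003]. We allow any computation by additions and multiplications of non-negative numbers. This includes junction tree propagation, conditioning, and compilation into sum-product circuits. Subtraction changes the problem, as discussed in section 8.

We show that the worst-case price of a finding is

$$\mu_r=2^{-r}\sum_{j=0}^r\binom rj\min(j,r-j)$$

bits in the exponent, so that $\mu_2=1/2$, $\mu_3=3/4$ and $\mu_4=5/4$. We also determine the order of the next term, which is negative for diagrams of polynomial size and positive for very wide ones.

Section 2 gives two examples, and section 3 defines the model of computation. Section 4 describes propagation along a schedule, and section 5 constructs good schedules. Section 6 proves the matching lower bound. Section 7 treats other kinds of kernels. In section 8 we collect the bounds and compare them with earlier work.

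## 2 TWO EXAMPLES OF OVERLAP

Consider an ROBDD with the ordering $X_1,\dots,X_k,Y_1,\dots,Y_k$.

**Example 1.** Let the findings be $f_i(X_i,Y_i)$. Any two of them overlap. A sweep from the root which remembers $X_i$ until it reaches $Y_i$ needs $2^k$ entries halfway down. We may instead run two sweeps in step, one through the $X$'s and one through the $Y$'s. Each finding is then absorbed at once. We need only remember the two current nodes and the node at which the second sweep started, so the cost is polynomial. □

**Example 2.** Let the findings be $f_i(X_i,Y_{\pi(i)})$ for an arbitrary permutation $\pi$. Two sweeps in step may now be no better than one. Cut each half of the ordering into many segments, and process the segments in random order. When a fraction $p$ of them has been processed, a finding has exactly one processed parent with probability about $2p(1-p)\le1/2$. We then expect to remember at most about $k/2$ bits, together with one node for each cut. □

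The second example suggests the exponent $k/2$. It also shows a trade-off: more cuts give more freedom in the order of processing, but each cut may multiply the cost by the width of the diagram.

## 3 ROBDDS AND PROPAGATION SCHEMES

Throughout, $r\ge2$ is fixed, all constants may depend on $r$, and logarithms are to base 2. We assume that $B$ is satisfiable.

**Definition 1.** Let $L_i$ be the set of non-zero functions obtained from $B$ by fixing $X_1,\dots,X_i$. The *width* of $B$ is $\max_i|L_i|$.

Each member of $L_i$ is a node of the ROBDD, so the width is at most the size of the diagram. We let $w\ge2$ be an upper bound on the width and write $b=\log w$.

**Definition 2.** A *scheme* is a circuit of binary addition and multiplication gates whose inputs are indeterminates and non-negative constants. Its *cost* is the number of gates. A scheme *for* $Z$ outputs (1) as a polynomial in the entries of the $p_i$ and $f_e$.

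The scheme may depend in any way on $B$ and on the parent sets. We always remove nodes that compute zero or do not lead to the output.

Let $g$ be a node. Choose a path from $g$ to the output, and at each later multiplication gate on the path choose a monomial of the other input. We call the product of these monomials a *context* of $g$.

**Lemma 1.** A monomial of $g$ times a context of $g$ is a monomial of the output. Suppose also that some of the indeterminates are divided into tables, and that every monomial of the output has degree one in each table. Then all monomials of $g$ use the same set $S(g)$ of tables. The inputs of an addition have equal sets, and the inputs of a multiplication have disjoint sets.

*Proof.* The first statement holds because nothing cancels. Fix a context of $g$. Every monomial of $g$ must supply exactly one entry from each table missing in this context, and no entry from the other tables. The remaining statements follow. □

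## 4 PROPAGATION ALONG A SCHEDULE

By repeating a parent if necessary, we regard each finding as having exactly $r$ arguments. Each argument is called a *site*. We number the sites $1,\dots,rk$ according to the position of their variables in the ordering. The $r$ sites of finding $e$ form a *group*, also denoted $e$.

**Lemma 2.** With $O((n+k)w^2)$ operations we can compute matrices $T_j(0),T_j(1)$, with at most $2w$ rows and columns, such that

$$Z=\sum_{z\in\{0,1\}^{rk}}T_1(z_1)\cdots T_{rk}(z_{rk})\prod_e f_e(z_e).\tag{2}$$

*Proof.* Let $M_i(x)$ be the 0/1 matrix from $L_{i-1}$ to $L_i$ which records the effect of setting $X_i=x$. Then $B(x)=M_1(x_1)\cdots M_n(x_n)$.

If $X_i$ has sites, its first site applies $p_i(z)M_i(z)$. If it has several, the bit $z$ is carried in the matrix index until the last of them, and each further site checks that its own bit equals $z$.

If $X_i$ has no site, we multiply $p_i(0)M_i(0)+p_i(1)M_i(1)$ into a neighbouring site. This matrix has at most $2w$ non-zero entries, so the multiplication takes $O(w^2)$ operations. □

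We view $T_j$ as a table over the bit $z_j$ and two *state variables*, its row and column index. For a set $A$ of sites, put

$$\operatorname{cut}(A)=\sum_e h(|A\cap e|),\qquad h(j)=\min(j,r-j).$$

Let $\partial(A)$ be the number of $j<rk$ such that exactly one of $j$ and $j+1$ lies in $A$.

**Definition 3.** A *schedule* is an ordering of the sites. Its *load* is the maximum of $\operatorname{cut}(A)+(b+1)\partial(A)$ over its prefixes $A$.

**Algorithm 1.** *Let a schedule be given.*

i) *Start with the constant potential 1.*

ii) *For each site $j$, in the order of the schedule:*

  a) *Multiply the potential by $T_j$.*

  b) *If $j$ is the $\lceil r/2\rceil$'th processed site of its group $e$, multiply by $f_e$.*

  c) *Sum out every variable that occurs in no unused table.*

**Lemma 3.** For a schedule of load $\Lambda$, Algorithm 1 computes (2) with $O(kw^22^\Lambda)$ operations.

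*Proof.* Correctness is the distributive law. After a prefix $A$, the potential contains at most $\partial(A)$ state variables with more than one value. A group with $j$ processed sites contributes $j$ bits before its finding is absorbed, and $r-j$ bits afterwards. In both cases this is $h(j)$. So the potential has at most $2^\Lambda$ entries. Each step introduces at most two state variables and $r$ bits. □

## 5 CONSTRUCTING SCHEDULES

For use in section 7, we let $h$ in the next two lemmas be any *profile*. This is a concave function on $\{0,\dots,r\}$ with $h(0)=0$, $h(1)=1$ and $h(j)=h(r-j)$. Its increments lie in $[-1,1]$, so adding a site changes the cut by at most 1.

Put $H(p)=\mathbb E\,h(\mathrm{Bin}(r,p))$ and $\mu=H(1/2)$. Since $h(j)\ge1$ for $0<j<r$, we have $\mu\ge1/2$. There is a constant $\kappa>0$ such that

$$H(p)\le\mu-\kappa(p-1/2)^2\qquad(0\le p\le1).\tag{3}$$

Indeed, $H$ is symmetric about $1/2$. Moreover, $H''(p)$ is $r(r-1)$ times the expected second difference of $h$ at $\mathrm{Bin}(r-2,p)$, which is negative for $0<p<1$. Hence $(\mu-H(p))/(p-1/2)^2$ extends to a positive continuous function on $[0,1]$.

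### 5.1 Schedules with few cuts

The first construction imitates a random order by means of the necklace splitting theorem [Alon, 1987]. The theorem states that an interval coloured with $r$ colours can be cut at no more than $(q-1)r$ points, and the pieces divided into $q$ shares, so that every share has exactly $1/q$ of each colour.

**Lemma 4.** For every integer $q\ge r$ there is a schedule whose prefixes satisfy $\operatorname{cut}(A)\le\mu k+O(k/q+q)$ and $\partial(A)=O(q)$.

*Proof.* We construct sets $\emptyset=A_0\subseteq A_1\subseteq\cdots$. Given $A_m$, colour each remaining site by $|A_m\cap e|$, where $e$ is its group. Let $n_j$ be the number of remaining sites of colour $j$.

Lay out the remaining sites in their natural order as unit intervals, and split them into $q$ shares. Some share has at most $r$ pieces. Form $A_{m+1}$ by adding the sites lying entirely within that share. At most $2r$ sites are partly covered. So if $n'_j$ sites of colour $j$ are added, then

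$$n'_j\le n_j/q,\qquad\sum_j(n_j/q-n'_j)\le2r.$$

Also, $A_{m+1}$ is the union of $A_m$ and at most $r$ intervals of sites.

Let $\psi$ be concave on $\{0,\dots,r\}$, with increments $d_j=\psi(j+1)-\psi(j)\in[-1,1]$. Define

$$(Q\psi)(j)=\psi(j)+\frac{r-j}{q}\,d_j,$$

where terms with coefficient zero are omitted. Concavity gives $\psi(j+l)\le\psi(j)+ld_j$. A group with $j$ sites in $A_m$ has $r-j$ sites of colour $j$. Therefore

$$\sum_e\psi(|A_{m+1}\cap e|)\le\sum_e\psi(|A_m\cap e|)+\sum_jn'_jd_j\le\sum_e(Q\psi)(|A_m\cap e|)+2r.\tag{4}$$

The $j$'th increment of $Q\psi$ is
$$\Big(1-\frac{r-j}q\Big)d_j+\frac{r-j-1}q\,d_{j+1}.$$
This is $1-1/q$ times a weighted average of $d_j$ and $d_{j+1}$. So $Q\psi$ is again concave with increments in $[-1,1]$. Iterating (4) gives

$$\operatorname{cut}(A_m)\le k\,(Q^mh)(0)+2rm.$$

Now $Q$ is the transition operator of the Markov chain which moves from $j$ to $j+1$ with probability $(r-j)/q$. Compare it with the chain which moves from $j$ to $j+\mathrm{Bin}(r-j,1/q)$. Their one-step distributions differ by $O(1/q^2)$ in total variation. Started at 0, the second chain has distribution $\mathrm{Bin}(r,1-(1-1/q)^m)$ after $m$ steps. By (3), $(Q^mh)(0)\le\mu+O(m/q^2)$.

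Stop at $m^*=\lceil q\ln 2r\rceil$. For $m\le m^*$ we have $\operatorname{cut}(A_m)\le\mu k+O(k/q+q)$. The number $R_m$ of remaining sites satisfies $R_{m+1}\le(1-1/q)R_m+2r$, so $R_{m^*}\le k/2+2rq$.

List each set $A_{m+1}\setminus A_m$ from left to right, and then list the remaining sites from left to right. Each round adds at most $rk/q$ sites, so the bound on the cut also holds within rounds. After the last round the cut is at most $R_{m^*}\le\mu k+2rq$. Every prefix is a union of at most $rm^*+1$ intervals, which bounds $\partial$. □

### 5.2 Schedules with many cuts

With many segments we can do better than a random order, by making segments that share a finding tend to be processed together. We sort them by correlated Gaussian variables. For graphs, a sweep of this kind is used by [Gaspers, 2026], and the vectors below are of the kind used by [Carlson et al., 2021].

We need the following comparison theorem [Müller and Scarsini, 2000]. Let $G$ and $G'$ be centred Gaussian vectors with unit variances, and suppose that $\operatorname{Cov}(G_i,G_j)\ge\operatorname{Cov}(G'_i,G'_j)$ for all $i,j$. Then $\mathbb EF(G)\le\mathbb EF(G')$ for every bounded measurable submodular function $F$.

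**Lemma 5.** There are constants $a,K>0$ with the following property. Let the sites be partitioned into arbitrary sets, called segments, of size at most $D$, where $k\ge KD^{9/2}$. Then the segments can be ordered so that, when the sites are listed segment by segment, every prefix satisfies
$$\operatorname{cut}(A)\le\mu k-ak/\sqrt D.$$

*Proof.* Call two distinct segments adjacent if some group meets both. A segment has at most $rD$ neighbours. Put $\rho=(rD)^{-1/2}$, take independent standard Gaussians $\xi_v$, and let $G_v$ be

$$\xi_v+\rho\sum_{u\text{ adjacent to }v}\xi_u$$

scaled to variance 1. Before scaling, the variances are at most 2, and adjacent segments have covariance at least $2\rho$. So adjacent segments have correlation at least $\rho$.

Order the segments by increasing $G_v$. Let $A(\tau)$ be the union of the segments with $G_v\le\tau$.

*Expectation.* Fix a group $e$, and give each of its sites the value $G_v$ of its segment. These $r$ values have pairwise correlations at least $\rho$. The function $y\mapsto h(|\{i:y_i\le\tau\}|)$ is submodular, since $h$ is concave. Its expectation is therefore at most its expectation for the vector $(\sqrt\rho\,\eta+\sqrt{1-\rho}\,\eta_i)_{i\le r}$, where $\eta,\eta_1,\dots,\eta_r$ are independent standard Gaussians. Conditioning on $\eta$ gives

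$$\mathbb E\,h(|A(\tau)\cap e|)\le\mathbb E\,H(\pi),\qquad\pi=\Phi\Big(\frac{\tau-\sqrt\rho\,\eta}{\sqrt{1-\rho}}\Big),$$

where $\Phi$ is the normal distribution function.

For every $\tau$, we have $|\tau-\sqrt\rho\,\eta|\ge\sqrt\rho$ with probability at least $1-\Phi(1)>1/7$. In that case $|\pi-1/2|\ge\Phi(\sqrt\rho)-1/2\ge\sqrt\rho/3$. Put $\delta=\kappa\rho/315$. By (3),

$$\mathbb E\operatorname{cut}(A(\tau))\le(\mu-5\delta)k.$$

*Concentration.* The number $|A(\tau)\cap e|$ depends on $O(D)$ of the $\xi_u$, and each $\xi_u$ affects $O(D^2)$ groups. So it is independent of the corresponding number for all but $O(D^3)$ groups. Hence both $\operatorname{cut}(A(\tau))$ and $|A(\tau)|$ have variance $O(kD^3)$.

Let $I=\lceil r/\delta\rceil=O(\sqrt D)$, and choose thresholds with $\Phi(\tau_i)=i/I$ for $0\le i\le I$. By Chebyshev's inequality, both quantities are within $\delta k$ of their means at all these thresholds, except with probability $O(D^{9/2}/k)$. For large $K$ this is below $1/2$.

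On the good event, $|A(\tau_{i+1})|-|A(\tau_i)|\le3\delta k$ for all $i$. Every prefix lies between two consecutive sets $A(\tau_i)$, so its cut is at most $(\mu-5\delta)k+\delta k+3\delta k=(\mu-\delta)k$. □

**Theorem 1.** Let $B$ have width at most $w=2^b$, where $1\le b\le k$. For any $k$ findings with at most $r$ parents, there is a scheme for $Z$ of cost

$$O(nw^2)+2^{\mu_rk+O(\sqrt{kb})}.$$

If $b\le k^{1/10}$ and $k$ is sufficiently large, there is one of cost

$$O(nw^2)+2^{\mu_rk-\Omega(k/b)}.$$

*Proof.* For the first bound, take $q=\max(r,\lceil\sqrt{k/b}\rceil)$ in Lemma 4. The load is $\mu_rk+O(\sqrt{kb})$.

For the second, let $a$ be as in Lemma 5 and put $D=\lceil(2r(b+1)/a)^2\rceil$. Then $D^{9/2}=O(k^{9/10})$, so the lemma applies. Use intervals of $D$ sites as segments, the last possibly shorter, and list each from left to right. Every prefix has $\partial\le rk/D+1$. The load is therefore at most $\mu_rk-ak/(2\sqrt D)+b+1$.

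Now apply Lemmas 2 and 3. In both cases the factor $kw^2$ is absorbed in the second term of the exponent. □

Both schedules can be found efficiently. In Lemma 4 we can try all $k^{O(r)}$ choices of pieces in each round. In Lemma 5 we sample an order and check it.

## 6 KERNELS THAT ATTAIN THE BOUND

We now show that no scheme does better, whether or not it follows a schedule. The first step is the standard parse tree argument for monotone circuits [Jerrum and Snir, 1982], [Komarath et al., 2022]. We need a version with three parts.

Consider tables $T$ over finite variables, with distinct indeterminates as entries. Let $F=\sum_\alpha\prod_TT(\alpha)$, where $\alpha$ runs over all configurations of the variables. Give the tables weights in $[0,1/2]$ with sum 1.

A colouring of the tables with three colours is *balanced* if each colour has weight at most $1/2$. A variable is *split* if it occurs in tables of different colours.

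**Lemma 6.** Suppose that for every balanced colouring, the split variables have at least $V$ joint configurations. Then every scheme whose output has the same monomials as $F$ has cost at least $V$.

*Proof.* Trace the monomial of a configuration $\alpha$ down from the output. At an addition, move to an input containing the current monomial. At a multiplication, factor the current monomial into monomials of the two inputs. Move to an input $g'$ for which $S(g')$ has weight above $1/2$, and stop if there is none.

The current node always has weight above $1/2$, so the walk stops at a multiplication gate $g=g_1\times g_2$. The sets $S(g_1)$, $S(g_2)$ and the remaining tables form a balanced colouring. The monomial of $\alpha$ equals $m_1m_2m_3$, where $m_1$ and $m_2$ are monomials of $g_1$ and $g_2$, and $m_3$ is a context of $g$.

Suppose that $\alpha'$ stops at the same gate, with factors $m'_1,m'_2,m'_3$. By Lemma 1, replacing any one $m_i$ by $m'_i$ gives a monomial of $F$. Hence $\alpha$ and $\alpha'$ agree on all split variables. So at most a fraction $1/V$ of the configurations stop at any one gate. □

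The hard pattern of findings will be random. A *colouring of $[0,1)$* is a step function $\chi$ with three possible values and rational breakpoints. Its breakpoints are called *changes*. It is *balanced* if each colour has measure at most $1/2$, and it then has at least one change.

For $u\in[0,1)^r$, let $m_\chi(u)$ be $r$ minus the largest number of coordinates of $u$ that have the same colour.

**Lemma 7.** Let $u^1,\dots,u^k$ be independent samples from any distribution $P$ on $[0,1)^r$. With probability at least $0.8$, the following holds for all $s\ge1$, all $\chi$ with at most $s$ changes, and all $1\le j\le r$:

$$\Big|\,|\{e:m_\chi(u^e)\ge j\}|-kP(m_\chi\ge j)\Big|=O(\sqrt{ks}).$$

*Proof.* Fix $s$. On $N$ points, the sets $\{m_\chi\ge j\}$ have at most

$$r\,3^{s+1}\binom{rN+s}{s}\le\big(27r(rN/s+1)\big)^s$$

traces. This is below $2^N$ when $N/s$ exceeds a constant, so the class has VC dimension $O(s)$.

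For a countable class of VC dimension $d$, the expected supremum of the deviation is $O(\sqrt{kd})$ [Vershynin, 2018, Theorem 8.3.23]. One sample changes the supremum by at most 1. By the bounded differences inequality, the supremum exceeds its mean by $\sqrt{ks}$ with probability at most $\exp(-2s)$. Finally, $\sum_{s\ge1}\exp(-2s)<0.2$. □

For $t\ge r$, divide $[0,1)$ into $t$ equal intervals, called blocks. Let $P_t$ be the distribution of $r$ independent uniform points, conditioned on lying in different blocks.

**Lemma 8.** There are constants $a_1,K_1>0$ such that every balanced $\chi$ with $s$ changes satisfies

$$\mathbb E_{P_t}\,m_\chi\ge\mu_r+a_1/t-K_1s/t^2.$$

*Proof.* Let the colours have measures $\pi_1\ge\pi_2\ge\pi_3$. Let $\gamma$ be the mean of $m_\chi$ for independent uniform points. Let $\tilde\gamma$ be the mean when the second point is instead given the colour of the first.

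*First, $\gamma\ge\mu_r$.* We claim that moving mass from a less likely colour to a more likely one cannot decrease the expected size of the largest colour class. Condition on the number $l$ of points having one of these two colours. Let $\theta\ge1/2$ be the conditional probability of the likelier colour. For $l/2<j\le l$, the probability that one of the two colours occurs at least $j$ times has derivative

$$l\binom{l-1}{j-1}\Big(\theta^{j-1}(1-\theta)^{l-j}-(1-\theta)^{j-1}\theta^{l-j}\Big)\ge0$$

in $\theta$. For $j\le l/2$ the probability is 1. This proves the claim.

Now move mass from colour 3 to colour 1 until $\pi_1=1/2$, and move the rest to colour 2. This gives $(1/2,1/2,0)$, for which the mean is $\mu_r$.

*Second, $\gamma-\tilde\gamma\ge4^{-r}/2$.* Let $c,c'$ be the colours of the first two points, and let $\nu$ be the vector of colour counts of the others. Writing $\mathbf 1_c$ for a unit vector, convexity gives

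$$\max(\nu+\mathbf 1_c+\mathbf 1_{c'})\le\tfrac12\max(\nu+2\cdot\mathbf 1_c)+\tfrac12\max(\nu+2\cdot\mathbf 1_{c'}).$$

The two sides have means $r-\gamma$ and $r-\tilde\gamma$. They differ by at least $1/2$ when the colours of the $r$ points are $1,2,1,2,\dots$. This has probability at least $4^{-r}$, since $\pi_1\ge\pi_2\ge1/4$.

*Third, we account for the conditioning.* For independent points, the event that exactly one pair shares a block has probability $\binom r2/t+O(t^{-2})$. More collisions have probability $O(t^{-2})$. Let $\gamma_0$ and $\gamma_1$ be the conditional means given no collision and exactly one collision. Then $\gamma_0=\gamma+O(1/t)$, and so

$$\gamma_0=\gamma+\binom r2\frac{\gamma-\gamma_1}{t}+O(t^{-2}).$$

To evaluate $\gamma_1$, we may assume by symmetry that the first two points collide. Up to $O(1/t)$ in total variation, they lie in a common uniformly random block, and the other points are independent and uniform. At most $s$ blocks contain more than one colour. Hence $\gamma_1=\tilde\gamma+O(s/t)$. Since $\mathbb E_{P_t}m_\chi=\gamma_0$, the lemma follows. □

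**Theorem 2.** There are constants $a,K>0$ such that the following holds for all sufficiently large $k$ and all $8\le w\le2^k$. There is a kernel of width at most $w$ on at most $rkw^2$ variables, and there are $k$ findings with disjoint sets of $r$ parents, such that every scheme for $Z$ has cost at least

$$2^{\mu_rk-Kk/b+a\sqrt{kb}}.$$

This holds even if the output is only required to have the same monomials as $Z$.

*Proof.* Put $\ell=\lfloor w/3\rfloor$ and $\beta=\log\ell$, so that $b/3\le\beta\le b$.

*The kernel.* We use a chain of $rk$ modules, each with a single fault. Module $j$ has cause variables $C_{j,y,z,y'}$ for $y,y'\in\{1,\dots,\ell\}$ and $z\in\{0,1\}$, followed by a system variable $S_j$. The kernel requires that:

- exactly one cause is present in each module;
- $S_j$ equals the label $z$ of that cause;
- its label $y'$ equals the label $y$ of the cause present in the next module, if there is one.

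Before meeting the cause present in a module, the diagram needs only the previous label $y'$. After meeting it, the diagram needs only its pair $(z,y')$. So the width is at most $3\ell\le w$.

The findings will have the $S_j$ as parents. Substitute 1 for both entries of $p_{S_j}$ and for $p_C(0)$ for each cause $C$. Write $T_j(y,z,y')$ for $p_C(1)$, where $C=C_{j,y,z,y'}$. Then $Z$ becomes

$$\sum_{y,z}\ \prod_{j=1}^{rk}T_j(y_{j-1},z_j,y_j)\prod_ef_e(z_e),$$

which has the form required by Lemma 6.

*The findings.* Let $t=\lceil K_0\sqrt{k/\beta}\,\rceil$, where $K_0=\max(r,\sqrt{2K_1})$. Draw $u^1,\dots,u^k$ from $P_t$ and sort all $rk$ coordinates. The parents of $f_e$ are the $S_j$ for which the $j$'th smallest coordinate belongs to $u^e$.

For large $k$ we can fix an outcome in which the coordinates are distinct, the conclusion of Lemma 7 holds, and each quarter of $[0,1)$ contains at least two coordinates. Partition $[0,1)$ into intervals with rational endpoints, each containing exactly one coordinate. None contains a whole quarter, so each has length at most $1/2$. Give $T_j$ the length of the $j$'th interval as its weight, and give the findings weight 0.

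*The bound.* A balanced colouring of the tables induces a balanced colouring $\chi$ of $[0,1)$, say with $s$ changes. Then $s$ state variables are split. Whatever the colour of $f_e$, at least $m_\chi(u^e)$ of its bits are split. By Lemmas 7 and 8, the logarithm of the number of configurations of the split variables is at least

$$\mu_rk+\frac{a_1k}t-\frac{K_1ks}{t^2}-K_2\sqrt{ks}+\beta s$$

for a constant $K_2$. Our choice of $t$ gives $K_1ks/t^2\le\beta s/2$ and $k/t\ge\sqrt{k\beta}/(2K_0)$. Also, $K_2\sqrt{ks}\le\beta s/2+K_2^2k/(2\beta)$. The expression is therefore at least

$$\mu_rk+\frac{a_1}{2K_0}\sqrt{k\beta}-\frac{K_2^2k}{2\beta}$$

for every $s$, and Lemma 6 completes the proof. □

The last sentence of the theorem has two consequences. Suppose that a scheme approximates $Z$ within some finite factor on all non-negative inputs. Substituting real powers of a large number for the inputs shows that its output has the same Newton polytope as $Z$. This polytope has 0/1 vertices and hence no other integer points. So the output has the same monomials as $Z$, and the lower bound applies.

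A max-product circuit for the value of the most probable configuration becomes such an approximation when max is replaced by addition. The lower bound therefore applies to it as well. Theorem 1 is valid in every commutative semiring, so the bounds also match for this task.

## 7 OTHER KERNELS

### 7.1 Arbitrary compiled models

The upper bound does not need a variable ordering. The next theorem covers free BDDs, sum-product networks and compiled Bayesian networks.

**Theorem 3.** Let $B$ be any non-negative, non-zero function for which (1) without findings has a scheme of cost at most $N$, where $k\le N\le2^{k^{1/10}}$ and $k$ is sufficiently large. For any $k$ findings with at most $r$ parents, $Z$ has a scheme of cost $2^{\mu_rk-\Omega(k/\log N)}$.

*Proof.* Introduce a table $\lambda_j(0),\lambda_j(1)$ for each site. Replace $p_i(x)$ by $p_i(x)\prod_j\lambda_j(x)$, where $j$ runs over the sites of $X_i$. This gives a scheme of cost at most $N'=N+2rk$ for a polynomial $F$. If $F[z]$ is the coefficient of $\prod_j\lambda_j(z_j)$, then $Z=\sum_zF[z]\prod_ef_e(z_e)$.

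We decompose $F$ by the usual splitting of monotone circuits (see [Raz and Yehudayoff, 2011]). Consider a scheme whose output uses $m\ge2$ of the tables $\lambda_j$. Call a node $g$ heavy if $|S(g)|>2m/3$. At each heavy multiplication gate, designate an input that uses at least half of the gate's tables. The other input is not heavy.

Expanding the heavy gates writes the output as $\sum_gg\,R_g$, where $g$ runs over the designated inputs that are not heavy. There are at most $N'$ of these, and each uses more than $m/3$ and at most $2m/3$ tables. The polynomial $R_g$ uses the remaining tables. It is computed by the same scheme after replacing these designated wires by 1 if they come from $g$, and by 0 otherwise.

Repeat on both factors until every factor uses at most $D$ tables, where $2\le D<rk$. Every factor that arises uses more than $D/3$ tables. By induction, a factor with $m$ tables yields at most $(N')^{3m/D-1}$ products. So $F$ is a sum of at most $(N')^{3rk/D}$ products, each of which partitions the sites into segments of size at most $D$.

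For each product, tabulate the coefficients of its factors by evaluating them at 0/1 values of the $\lambda_j$. This costs at most $rk2^DN'$. Then run Algorithm 1 one segment at a time, in the order given by Lemma 5. There are no state variables, and each step introduces at most $rD$ bits.

Choose $D=\lceil(6r\log N'/a)^2\rceil=O(k^{1/5})$, with $a$ from Lemma 5. There are at most $2^{ak/(2\sqrt D)}$ products, and each costs $2^{\mu_rk-ak/\sqrt D+O(k^{1/5})}$. □

Without findings, the kernel of Theorem 2 has a scheme of cost $O(kw^3)$. So Theorem 3 is tight for $N\ge k^2$. Among all compiled models, ROBDDs are already a worst case.

### 7.2 Several diagrams

A kernel may also be stored as a conjunction of ROBDDs, each with its own ordering.

**Theorem 4.** Let $B=B_1\wedge\dots\wedge B_r$, where each $B_i$ has width at most $w$ in its own ordering, and $k$ variables belong to more than one $B_i$. Let $8\le w\le2^{k^{1/10}}$, with $k$ sufficiently large. Then (1) without findings has a scheme of cost

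$$O(nw^2)+2^{(1-2^{1-r})k-\Omega(k/b)}.$$

There are instances with $n\le rkw^2$ that require cost $2^{(1-2^{1-r})k-O(k/b)}$.

*Proof.* Regard each shared variable as a variable of every $B_i$; this does not increase the widths. Assign its function $p$ to $B_1$. As in Lemma 2, turn each $B_i$ into a chain of $k$ sites, and concatenate the chains. The $r$ sites of a shared variable form a group and now use the same bit.

Run Algorithm 1 without step (b). The bit of a group is present exactly when some but not all of its sites have been processed. So Lemma 3 holds with the profile $h(j)=1$ for $0<j<r$, for which $\mu=1-2^{1-r}$. The upper bound follows as in Theorem 1.

For the lower bound, divide $[0,1)$ into $r$ equal blocks. Draw the $i$'th coordinate of each $u^e$ uniformly from block $i$, independently. Let $B_i$ be a chain of $k$ modules as in Theorem 2, one for each coordinate in block $i$, in sorted order. Identify the $r$ system variables that belong to the same $u^e$. Fix the outcome and the weights as before.

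Consider a balanced colouring with $s$ changes. Let $\pi_{ic}$ be the fraction of block $i$ with colour $c$, and let $\pi_c\le1/2$ be its average over $i$. A group is monochromatic with probability

$$\sum_c\prod_i\pi_{ic}\le\sum_c\pi_c^{\,r}\le2^{1-r}.$$

By Lemma 7 with $j=1$, at least $(1-2^{1-r})k-O(\sqrt{ks})$ bits are split. At least $s-r+1$ state variables are split, each with $2^\beta$ values. Since $\beta s-O(\sqrt{ks})\ge-O(k/b)$ and $r\beta=O(k/b)$, Lemma 6 gives the bound. □

## 8 RESULTS AND EARLIER WORK

Let $C_r(k,w)$ be the cost of the best scheme for the worst instance with $k$ findings of at most $r$ parents, width at most $w$, and at most $rkw^2$ variables. The bound on the number of variables only serves to make the term $O(nw^2)$ negligible. Theorems 1 and 2 give the following.

**Corollary 1.** There is a constant $K$ such that, for all sufficiently large $k$,

$$\log C_r(k,w)=\begin{cases}\mu_rk-\Theta(k/\log w)&\text{if }3\le\log w\le k^{1/10},\\[2pt] \mu_rk+\Theta(\sqrt{k\log w})&\text{if }Kk^{1/3}\le\log w\le k.\end{cases}$$

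Moreover, $\log C_r(k,w)=(\mu_r+o(1))k$ whenever $w\to\infty$ and $\log w=o(k)$.

The second case shows that no bound of the form $2^{\mu_rk}\operatorname{poly}(n,w)$ holds for all widths. Table 1 compares the exponent with those of the two direct methods.

Table 1: Worst-case bits per finding in the exponent.

| Number of parents | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Multiplying the overlapping findings | 2 | 3 | 4 | 5 | 6 |
| One sweep along the ordering | 1 | 1 | 2 | 2 | 3 |
| Optimal | 1/2 | 3/4 | 5/4 | 25/16 | 33/16 |

The closest earlier results concern graph layouts. The cost of contracting a tensor network is governed by the treewidth of its line graph [Markov and Shi, 2008]. For a complete graph this is asymptotically half the number of edges [Harvey and Wood, 2015], which [Brand et al., 2026] use to bound the circuit complexity of tensors. This accounts for $\mu_2=1/2$ when the findings are spread evenly over the pairs of segments.

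A relative gain of order $1/\sqrt D$ at degree $D$ is known for bisections of graphs [Alon, 1997] and of hypergraphs [Räty and Tomon, 2024]. [Gaspers, 2026] obtains it for the cutwidth of graphs of fixed maximum degree. Lemma 5 is a version for all prefixes, all profiles and growing degree. To our knowledge, the constants $\mu_r$ for $r\ge3$, the schedule of Lemma 4, and the matching bounds on the dependence on the width are new.

Cutting a branching program into segments goes back to [Borodin et al., 1993]. [Nagao et al., 2017] use it to decide satisfiability of syntactic read-$r$ programs with exponent $(1-4^{-r-1})n$. For a conjunction of two ROBDDs this is $63n/64$, whereas Theorem 4 gives $n/2$ and also counts. Their algorithm applies to more general programs and uses polynomial space; ours uses exponential space.

The absence of subtraction is essential to our lower bounds. The recently announced refutation of the Exponential Time Hypothesis contracts Boolean tensor networks with $O(s)$ wires and degree at most $s^{9/10}$ in time $2^{O(s/\sqrt{\log s})}$, up to polynomial factors ([OpenAI, 2026]; see also [Koana et al., 2026, Theorem A.1]). When $b\le k^{1/10}$, cutting (2) into segments of about $b$ sites gives such a network with $s=O(k)$. For integer tables, that method is therefore asymptotically faster than every scheme. It relies on cancellation, so it yields neither a sum-product circuit nor a max-product circuit, and Corollary 1 gives the optimal size of both.

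We make no claim about circuits with arbitrary divisions. Hugin propagation is covered, since it obtains $Z$ in the collect phase, where no division is needed.

## 9 CONCLUSION

For propagation by additions and multiplications, an overlapping finding with $r$ parents costs a factor of $2^{\mu_r}$ in the worst case, to first order in the exponent. The bound is attained by cutting the diagram into segments and processing them out of order. A random pattern of findings on a chain of single-fault modules shows that no scheme does better. For diagrams of polynomial size the next term in the exponent is $-\Theta(k/\log w)$.

We have not determined the second term when $\log w$ lies between $k^{1/10}$ and order $k^{1/3}$, the range in which it changes sign. The bounds are asymptotic, and we have not tested the schedules on practical troubleshooting models.

## References

[Alon, 1987] N. Alon. Splitting necklaces. *Advances in Mathematics* 63.

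[Alon, 1997] N. Alon. On the edge-expansion of graphs. *Combinatorics, Probability and Computing* 6.

[Borodin et al., 1993] A. Borodin, A. Razborov and R. Smolensky. On lower bounds for read-k-times branching programs. *Computational Complexity* 3.

[Brand et al., 2026] C. Brand, R. Curticapean, P. Kaski, B. Li, I. Orzel, T. Seppelt and J. Wang. Beyond bilinear complexity: what works and what breaks with many modes? arXiv:2602.11975.

[Bryant, 1986] R. E. Bryant. Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers* 35.

[Carlson et al., 2021] C. Carlson, A. Kolla, R. Li, N. Mani, B. Sudakov and L. Trevisan. Lower bounds for max-cut in H-free graphs via semidefinite programming. *SIAM Journal on Discrete Mathematics* 35.

[Darwiche, 2003] A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM* 50.

[Gaspers, 2026] S. Gaspers. Path decompositions of sparse graphs via Gaussian sweeps and faster exponential algorithms. arXiv:2611.05146.

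[Harvey and Wood, 2015] D. J. Harvey and D. R. Wood. Treewidth of the line graph of a complete graph. *Journal of Graph Theory* 79.

[Jerrum and Snir, 1982] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29.

[Koana et al., 2026] T. Koana, S. Kumabe and J. Nederlof. Subexponential-time algorithms for k-Set Cover and Hamiltonicity via containers. arXiv:2612.05927.

[Komarath et al., 2022] B. Komarath, A. Pandey and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. *ICALP*.

[Markov and Shi, 2008] I. L. Markov and Y. Shi. Simulating quantum computation by contracting tensor networks. *SIAM Journal on Computing* 38.

[Müller and Scarsini, 2000] A. Müller and M. Scarsini. Some remarks on the supermodular order. *Journal of Multivariate Analysis* 73.

[Nagao et al., 2017] A. Nagao, K. Seto and J. Teruyama. Satisfiability algorithm for syntactic read-k-times branching programs. *ISAAC*.

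[Nielsen et al., 2000] T. D. Nielsen, P.-H. Wuillemin, F. V. Jensen and U. Kjærulff. Using ROBDDs for inference in Bayesian networks with troubleshooting as an example. *UAI*. arXiv:1301.3880.

[OpenAI, 2026] OpenAI. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math.

[Räty and Tomon, 2024] E. Räty and I. Tomon. Bisection width, discrepancy, and eigenvalues of hypergraphs. Preprint.

[Raz and Yehudayoff, 2011] R. Raz and A. Yehudayoff. Multilinear formulas, maximal-partition discrepancy and mixed-sources extractors. *Journal of Computer and System Sciences* 77.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press.
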